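# Comparison-Based Consensus Division of Goods and Chores among a Fixed Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the division of $m$ indivisible items among a fixed number $n$ of agents with additive valuations of arbitrary sign. An algorithm can only ask an agent which of two bundles she prefers. Our main result reduces every such instance to a constant number of items. For any fixed $q$, a deterministic algorithm uses $O(\log^3 m\log\log m)$ comparisons to set aside $O(1)$ items and to split the rest into $q$ bundles, so that every agent, whichever bundle she holds, is *envy-free up to one item* (EF1) toward all the others.

Within the same query bound, we obtain complete EF1 allocations for mixtures of goods and chores. To our knowledge, no sublinear bound was known for three or more agents, even with numerical queries. We also obtain EF1 allocations of goods that are balanced in a fixed number of categories, and we show that existence theorems for group envy-freeness up to $c$ items can be implemented with a loss of one item. By a separate argument, we show that every *maximin share* (MMS) ratio $\alpha>1$ that is always attainable for $n$ agents with additive chores is attainable with $O(\log m)$ comparisons. The hidden constants are at least exponential in $n$.

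## 1 Introduction

The mathematical study of fair division goes back to Steinhaus [26]. In its discrete form, a set $M$ of $m$ items must be shared among a set $N$ of $n$ agents. An item is a good for an agent who values it positively and a chore for an agent who values it negatively. We consider additive valuations with no restriction on signs, so an item may be a good for one agent and a chore for another.

Since indivisible items can make envy unavoidable, the standard requirement is envy-freeness up to one item (EF1) [11, 22]. EF1 allocations exist for arbitrary mixtures of goods and chores [3, 8]. When each bundle is shared by a group, one allows the removal of $c$ items instead (EF$c$) [24]. The maximin share (MMS) [11] gives a different benchmark. For chores, every agent can be guaranteed a cost of at most $13/11$ times her MMS [16].

These existence theorems take all item values as input. Bu et al. [10] proposed a model in which agents only compare bundles. Lin, Liu, Tao, and Zhou [19] studied this model for chores. They asked which guarantees it supports, and whether polylogarithmically many comparisons suffice for a constant number of agents. With $O(\log m)$ comparisons, they obtained $(13/11+\varepsilon)$-MMS for fixed $n$ and EF1 for three agents. EF1 has since been achieved with $O(n^8\log m)$ comparisons when all items are goods or all are chores [20].

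These algorithms have two limitations. First, they rely on monotonicity. With mixed signs, a bundle of value zero may hide large goods and large chores, and a sub-bundle can matter far more than the bundle containing it.

> **Question 1.** *For a fixed number of agents, can EF1 allocations of mixed goods and chores be computed with polylogarithmically many comparisons?*

Second, each algorithm is built for a single guarantee. In particular, the EF1 algorithms let individual agents exchange bundles, which is not possible when a bundle belongs to a group.

> **Question 2.** *Is there a general way to turn an existence theorem into an algorithm that uses few comparisons?*

### 1.1 Our Contributions and Techniques

We answer Question 1 affirmatively, and we answer Question 2 for group envy-freeness (up to one extra item) and for the MMS of chores. All our algorithms are deterministic. We count queries and do not bound running time.

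**Consensus EF1 via Sunflowers.** A partition is *consensus EF1* if every agent is EF1 from every bundle toward every other bundle. Such partitions need not exist (Example 2.4). We show that the obstruction is confined to a constant number of items, and that comparisons can locate these items.

**Result 1** (Theorem 3.6). *For fixed $n$ and $q$ and additive valuations of arbitrary sign, $O(\log^3 m\log\log m)$ comparisons suffice to find a set $P$ of $(nq)^{O(n)}$ items and a consensus EF1 partition of $M\setminus P$ into $q$ bundles.*

With numerical queries, linear algebra gives a fractional consensus with few split items [1, 12]. This approach needs values that comparisons do not reveal, and rounding the split items leaves an error of several items. We never split an item. Instead, we cut the unprocessed items into $O(\log m\log\log m)$ blocks. By the sunflower lemma, a constant fraction of these blocks can be arranged into $q$ bundles that all agents value equally up to a *small fraction of one item*. A cutting-plane search finds such an arrangement, and we repeat on the remaining items.

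This precision does not yet give EF1, because the item whose removal cancels the error must lie in the right bundle. We therefore also construct a constant-size layer that supplies such an item for every agent and every pair of bundles.

**Envy-Based Guarantees from the Leftover Items.** The bundles of Result 1 can be assigned in any order. We can thus solve the problem on $P$ first and then choose a compatible order.

**Result 2** (Theorems 4.2–4.4). *For a fixed number of additive agents, each of the following can be computed with $O(\log^3 m\log\log m)$ comparisons:*

1. *a complete EF1 allocation of mixed goods and chores;*
2. *a complete EF1 allocation of goods that divides each of a fixed number of public categories as evenly as possible;*
3. *a complete EF$(c+1)$ allocation among fixed groups, on any class of instances that is closed under deleting items and always admits EF$c$ allocations.*

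Already for EF1 with chores, $\Omega(\log m)$ comparisons are necessary [19]. For unconstrained EF1 with only goods or only chores, the bound of [20] is better than ours.

**MMS without Approximation Loss.** Our last result combines the chore compression of [19] with the fact that bundle rankings lose nothing in the worst-case MMS ratio.

**Result 3** (Theorem 5.3). *Fix $n$ and $\alpha>1$ such that every $n$-agent instance with additive chores has an $\alpha$-MMS allocation. Then such an allocation can be computed with $O(\log m)$ comparisons.*

This removes the $\varepsilon$ from the main theorem of [19], and it applies to any future improvement of $13/11$.

### 1.2 Related Work

**Query Complexity for Indivisible Items.** Oh et al. [25] computed EF1 allocations of additive goods with $O(\log m)$ value queries for at most three agents. Comparison algorithms appear in [10, 19, 20, 27], and in [21] for near-exact MMS with many agents. Closest to our approach, Dupré la Tour and Igarashi [12] compute EF1 allocations of additive goods with $O(n^5\log^2 m)$ value queries. We borrow from them the division into a small core and nearly equal bundles, as well as the halving search for a valuable item. Their bundles need not be consensus EF1, and their completion argument uses nonnegativity.

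Updating a guessed valuation after a failed test is also a known technique. It is used in [20], and by Liu et al. [23], who handle mixed items with polynomially many rounds of feedback.

**Consensus Division and Groups.** Goldberg et al. [14] study consensus division with few split items. For goods and a constant number of groups, Manurangsi and Suksompong [24] show that the best general guarantee is envy-freeness up to $\Theta(\sqrt n)$ items. For goods and $q=n$, consensus EF1 is the symmetric EF1 of Johnston and Kazachkov [17]. The use of sunflowers to find disjoint sets with equal sums goes back to Erdős and Sárközy [13].

## 2 Preliminaries

Each agent $i\in N=[n]$ has an additive valuation $v_i:2^M\to\mathbb R$. The *magnitude* of a bundle $S$ for agent $i$ is $|v_i(S)|$. An allocation is an ordered partition $(X_1,\dots,X_n)$ of $M$, with empty bundles allowed. Its *envy graph* has an arc from $i$ to $j$ when $v_i(X_i)<v_i(X_j)$. We write $S-e$ for $S\setminus\{e\}$. We assume $m\ge4$ and $q\ge2$. Unless they are displayed, factors depending only on $n$ and $q$ are hidden in $O(\cdot)$.

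**Definition 2.1 (Comparison Model).** A query names an agent $i$ and bundles $X,Y$, and it reveals whether $v_i(X)\ge v_i(Y)$.

**Definition 2.2 (EF$c$).** For disjoint bundles $A$ and $B$, agent $i$ is *EF$c$ from $A$ toward $B$* if $v_i(A\setminus S)\ge v_i(B\setminus S)$ for some set $S$ of at most $c$ items. An allocation is EF1 if each agent $i$ is EF1 from $X_i$ toward every other bundle.

**Definition 2.3 (Consensus EF1).** Disjoint bundles $B_1,\dots,B_q$ are *consensus EF1* if every agent is EF1 from $B_j$ toward $B_k$ for all $j\ne k$. They are *strictly* consensus EF1 if, whenever $v_i(B_j)<v_i(B_k)$, some item $e$ satisfies $v_i(B_j-e)>v_i(B_k-e)$.

**Example 2.4.** Take three items and three agents. Each agent values the items of a different pair at $1$ each and the third item at $0$. Any partition into two bundles keeps some agent's pair together, so it is not consensus EF1.

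**Definition 2.5 ($\alpha$-MMS).** For chores, let $c_i=-v_i\ge0$. For $S\subseteq M$, let $\mathsf{MMS}(c_i,S)$ be the minimum, over all $n$-partitions of $S$, of the largest bundle cost. An allocation of $S$ is $\alpha$-MMS if each agent $i$ has cost at most $\alpha\cdot\mathsf{MMS}(c_i,S)$.

A *tuple* is a sequence $\mathbf Z=(Z_1,\dots,Z_q)$ of disjoint bundles. Its *spread* for agent $i$ is
$$\operatorname{sp}_i(\mathbf Z)=\max_j v_i(Z_j)-\min_j v_i(Z_j).$$

For disjoint bundles $S_1,\dots,S_t$, two queries determine the sign of any expression $\pm v_i(S_1)\pm\dots\pm v_i(S_t)$: we compare the union of the positive terms with the union of the negative terms, in both orders. Hence $O(1)$ queries suffice to compare magnitudes, spreads, or sums of $O(1)$ of these, provided they involve disjoint sets of items. We use this fact without further comment.

## 3 Query Complexity of Consensus EF1

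In this section, we prove Result 1. We fix the constants
$$\varepsilon=\frac1{16nq},\qquad T=\frac{2n}{\varepsilon},\qquad h=nq(8n)^n,\qquad p(n,q)=nh+q\varepsilon^{-n}.$$
If $m<h$, we return $P=M$ and $q$ empty bundles. We therefore assume $m\ge h$.

**Algorithm Overview.** Phase 1 divides $M$ into a small *core* and $O(\log m)$ tuples. For every agent, the spread of each tuple is much smaller than her $h$ largest core items (Lemma 3.3). Phase 2 uses the largest core items to build a tuple that is consensus EF1 with room to spare (Lemma 3.4). Phase 3 merges the tuples of Phase 1 with almost all remaining core items, while keeping the total error within this room (Lemma 3.5).

### 3.1 Searching and Balancing

Our first tool lets us work with guessed valuations, as long as each failure shows a direction in which a guess is wrong. We use Grünbaum's theorem [15]: a hyperplane through the centroid of a convex body leaves at least a $1/e$ fraction of the volume on each side.

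**Lemma 3.1.** *Let $u_1,\dots,u_n\in[-1,1]^D$ be unknown, and let $0<\gamma\le1$. Suppose that a test, given any guesses $w_1,\dots,w_n\in[-1,1]^D$, either succeeds or returns an agent $i$ and a vector $a\in[-1,1]^D$ with $\langle a,u_i-w_i\rangle\ge\gamma$. Then guesses can be chosen so that the test succeeds after at most $3nD\ln(2D/\gamma)$ failures.*

*Proof.* For each agent we maintain a convex body $Q_i$, initially $[-1,1]^D$, and we let $w_i$ be its centroid. When the test returns $(i,a)$, we intersect $Q_i$ with $\{x:\langle a,x-w_i\rangle\ge0\}$. This multiplies its volume by at most $1-1/e<e^{-1/3}$.

No point $x$ of the cube with $\|x-u_i\|_\infty\le\gamma/D$ is ever removed, and these points have volume at least $(\gamma/D)^D$. Thus each agent is returned at most $3D\ln(2D/\gamma)$ times. $\square$

Our second tool gives a very accurate partial partition. A *sunflower with $q$ petals* is a family of $q$ distinct sets whose pairwise intersections all coincide. Building on Alweiss et al. [2], Bell et al. [7] proved the following for an absolute constant $C_0\ge4$ and all $q,r\ge2$: every family of at least $(C_0q\log r)^r$ distinct $r$-element sets contains a sunflower with $q$ petals. We set
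$$r=\lceil\log_2(4m^2)\rceil,\qquad K_0=\lceil 8^n r\,C_0q\log r\rceil,\qquad K=\max\{2K_0,nh\},$$
so that $K=O(\log m\log\log m)$. For a vector $w$ and an index set $J$, we write $w(J)$ for the sum of the corresponding coordinates.

**Lemma 3.2.** *For any $w_1,\dots,w_n\in[-1,1]^K$, there are disjoint sets $J_1,\dots,J_q\subseteq[K]$ that together contain at least $K/2$ indices and satisfy $|w_i(J_j)-w_i(J_k)|\le K/(4m^2)$ for all $i,j,k$.*

*Proof.* Start with empty sets, and suppose that $K_0$ unused indices are available. Map each $r$-subset $S$ of these indices to $(w_1(S),\dots,w_n(S))\in[-r,r]^n$. This box is covered by $(2r\cdot2^r)^n\le8^{rn}$ cubes of side $2^{-r}$. There are at least $(K_0/r)^r$ subsets, so some cube receives at least $(C_0q\log r)^r$ of them. These include a sunflower $S_1,\dots,S_q$.

Deleting the common intersection leaves $q$ disjoint sets. They are nonempty because the $S_j$ are distinct and have equal size. For every agent, their sums differ by at most $2^{-r}\le1/(4m^2)$. Add the $j$-th set to $J_j$, and repeat. After at most $K$ repetitions, fewer than $K_0\le K/2$ indices are unused. $\square$

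### 3.2 Compression into Tuples of Small Spread

Phase 1 maintains a set $R$ of unprocessed items, a core $C$, and a list of stored tuples. Initially $R=M$, and the core and the list are empty.

> **Phase 1.** While $|R|\ge TK+nh$, perform the following round.
>
> 1. Partition $R$ into $TK+nh$ blocks whose cardinalities differ by at most one.
> 2. Each agent $i$ marks her $h$ blocks of largest magnitude. In each of them, repeatedly split the current set into two halves and keep a half of larger magnitude for $i$, until one item remains. Let $g_i$ have the smallest magnitude among these $h$ items.
> 3. Arrange $TK$ unmarked blocks into $T$ groups of $K$ blocks. From each group $t$, form a tuple $\mathbf Z^t$ out of at least $K/2$ whole blocks, such that
> $$\sum_{t=1}^T\operatorname{sp}_i(\mathbf Z^t)\le|v_i(g_i)|\qquad\text{for every } i\in N.\tag{1}$$
> 4. Each agent rejects her $1/\varepsilon$ tuples of largest spread. Store the tuples that nobody rejects, and remove their items from $R$. Move all items found in Step 2 from $R$ to $C$.
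>
> When the loop ends, move $R$ to $C$.

A comparison cannot directly test whether a spread is at most an $\varepsilon$ fraction of an item. This is why Step 3 bounds a sum of $T$ spreads, from which Step 4 extracts the finer bound.

For the final core $C$, let $H_i\subseteq C$ consist of $h$ items of largest magnitude for agent $i$. Let $\theta_i$ be the smallest magnitude in $H_i$. These are well defined: any round adds at least $h$ items to $C$, and $C=M$ if no round occurs.

**Lemma 3.3.** *Phase 1 can be implemented with $O(\log^3m\log\log m)$ comparisons. It partitions $M$ into a core of size $O(\log m\log\log m)$ and $O(\log m)$ stored tuples. Every stored tuple $\mathbf Z$ satisfies $\operatorname{sp}_i(\mathbf Z)\le\varepsilon\theta_i$ for all $i\in N$.*

*Proof.* We first implement Step 3. Let $\beta_i$ be the $h$-th largest block magnitude for agent $i$ in the current round. By additivity, each halving in Step 2 retains at least half of the magnitude. There are at most $\lceil\log_2m\rceil$ halvings, so
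$$|v_i(g_i)|\ge\frac{\beta_i}{2m}.\tag{2}$$

Let $u_i\in[-1,1]^{TK}$ list the values of the $TK$ unmarked blocks divided by $\beta_i$, with $u_i=0$ if $\beta_i=0$. Given guesses $w_1,\dots,w_n$, we apply Lemma 3.2 to each group and test (1) on the resulting tuples. Since $g_i$ lies in a marked block, it is outside these tuples, and the test takes $O(1)$ queries.

Suppose that (1) fails for agent $i$. Then $\beta_i>0$. In each tuple, choose a best and a worst bundle for $i$, with distinct indices. Let $a$ equal $1$ on the blocks of the best bundles, $-1$ on the blocks of the worst bundles, and $0$ elsewhere. By (2), Lemma 3.2, and $TK\le m$,
$$\langle a,u_i\rangle=\frac1{\beta_i}\sum_t\operatorname{sp}_i(\mathbf Z^t)>\frac1{2m},\qquad
\langle a,w_i\rangle\le\frac{TK}{4m^2}\le\frac1{4m}.$$
Lemma 3.1 applies with $\gamma=1/(4m)$, so Step 3 uses $O(K\log m)$ queries. The sorting and halving in the other steps fit within the same bound.

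We next bound the number of rounds. At most $n/\varepsilon=T/2$ tuples are rejected, so the stored tuples contain at least $TK/4$ blocks. Since $nh\le TK$, each block has at least
$$\left\lfloor\frac{|R|}{TK+nh}\right\rfloor\ge\frac{|R|}{4TK}$$
items. Each round therefore removes at least $|R|/16$ items, and there are $O(\log m)$ rounds. This gives the query bound and the bound on the number of tuples. The core gains at most $nh$ items per round and fewer than $TK+nh$ items at the end.

Finally, agent $i$ rejected $1/\varepsilon$ tuples whose spreads are at least that of any tuple stored in the same round. By (1), a stored tuple has spread at most $\varepsilon|v_i(g_i)|$. The core contains $h$ distinct items of magnitude at least $|v_i(g_i)|$, so $|v_i(g_i)|\le\theta_i$. $\square$

### 3.3 The Construction of Witnesses

Phase 2 places a large item for every agent in every bundle. The difficulty is that the items chosen for one agent may be large and unequal for another. We resolve this by letting each agent take her witnesses from whichever pool of candidates dominates for her.

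**Lemma 3.4.** *Given $H_1,\dots,H_n$, we can use $O(1)$ comparisons to construct a tuple $\mathbf W$ from items of $\bigcup_iH_i$ such that each agent $i$ satisfies one of the following conditions:*

*(a) $\theta_i=0$ and $v_i(W_j)=0$ for all $j$;*

*(b) for all $j\ne k$, there is an item $e_{ijk}\in W_j\cup W_k$ with*
$$v_i(W_j-e_{ijk})-v_i(W_k-e_{ijk})>\theta_i/2.\tag{3}$$

*The construction identifies the applicable condition and the items $e_{ijk}$.*

*Proof.* Greedily choose disjoint pools $A_i\subseteq H_i$, each of size $h/n=q(8n)^n$. We process the agents one at a time, and each agent shrinks every pool by a factor of $8n$.

Suppose that the pools have size $s$ when agent $i$ is processed. For each pool, consider its $(s/2)$-th largest magnitude under $v_i$, and let $\lambda_i$ be the maximum of these numbers. Since $A_i\subseteq H_i$, we have $\lambda_i\ge\theta_i$.

If $\lambda_i>0$, call one pool attaining the maximum *dominant* for $i$. It contains at least $s/4$ items that have the same sign and magnitude at least $\lambda_i$. We retain $s/(8n)$ of them. If $\lambda_i=0$, no pool is dominant.

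Each non-dominant pool contains $s/2$ items with values in $[-\lambda_i,\lambda_i]$. Sort these items by value and cut them into $4n$ consecutive runs of equal length. The ranges of the runs sum to at most $2\lambda_i$. We retain a run of smallest range. It has $s/(8n)$ items, whose values differ by at most $\lambda_i/(2n)$.

All these choices can be made by comparisons, and the resulting properties survive later shrinking. In the end, each pool has $q$ items. Let $W_j$ contain the $j$-th item of every pool.

If $\lambda_i=0$, condition (a) holds. Otherwise, consider the dominant pool of agent $i$. If its items are positive, let $e_{ijk}$ be its item in $W_k$. If they are negative, let $e_{ijk}$ be its item in $W_j$. In both cases, this pool contributes at least $\lambda_i$ to the left side of (3). Each other pool contributes at least $-\lambda_i/(2n)$. The total exceeds $\lambda_i/2\ge\theta_i/2$, which proves (b). $\square$

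### 3.4 Merging the Tuples

Let $C'=C\setminus\bigcup_iH_i$. Every item of $C'$ has magnitude at most $\theta_i$ for every agent $i$. Phase 3 merges these items with the stored tuples. To keep the errors from accumulating, we use a standard vertex-rounding argument (see, e.g., [6]).

**Lemma 3.5.** *With $O(\log^2m)$ comparisons, we can construct a tuple $\mathbf Y$, consisting of the items of all stored tuples and all but at most $q\varepsilon^{-n}$ items of $C'$, such that the bundles $B_j=W_j\cup Y_j$ are strictly consensus EF1.*

*Proof.* We apply Lemma 3.1. The unknown vector $u_i$ has the coordinates
$$u_i(e)=\frac{v_i(e)}{\theta_i}\quad(e\in C'),\qquad
u_i(t,j)=\frac{v_i(Z^t_j)-v_i(Z^t_1)}{\varepsilon\theta_i}\quad(\mathbf Z^t\text{ stored},\ j\in[q]),$$
with $u_i=0$ if $\theta_i=0$. By Lemma 3.3, all coordinates lie in $[-1,1]$, and the dimension is $D=O(\log m\log\log m)$. If $D=0$, the empty tuple $\mathbf Y$ suffices by Lemma 3.4.

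Given guesses $w_1,\dots,w_n$, define the *guessed value* of $e\in C'$ as $w_i(e)$, and that of $Z^t_j$ as $\varepsilon w_i(t,j)$. We construct $\mathbf Y$ in two steps.

First, partition $[-1,1]^n$ into $\varepsilon^{-n}$ cubes of side $2\varepsilon$. Group the items of $C'$ whose guessed value vectors lie in the same cube into tuples of $q$ singletons. Fewer than $q$ items per cube remain ungrouped. Every tuple, stored or new, now has guessed spread at most $2\varepsilon$ for every agent.

Second, choose a cyclic shift of each tuple, and let $Y_j$ be the union of the bundles shifted to position $j$. To choose the shifts, consider the polytope of all ways to assign each tuple a probability distribution over its $q$ shifts, such that every agent has the same expected guessed value at all positions. The uniform distributions are feasible.

Apart from nonnegativity and one normalization per tuple, this polytope has at most $nq$ constraints. At a vertex, at most $nq$ tuples therefore use more than one shift. Fix an arbitrary shift for each of them. Each such choice changes the guessed difference between two positions by at most $4\varepsilon$. Thus $\mathbf Y$ has guessed spread at most $4nq\varepsilon=1/4$.

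We now test whether
$$v_i(B_j-e_{ijk})>v_i(B_k-e_{ijk})\tag{4}$$
for all $j\neq k$ and all agents in case (b) of Lemma 3.4. This takes $O(1)$ queries.

Suppose that (4) fails. Then (3) gives $v_i(Y_k)-v_i(Y_j)>\theta_i/2$. If $\theta_i=0$, all bundles of $\mathbf Y$ have the same value for $i$, so we must have $\theta_i>0$. Both $Y_j$ and $Y_k$ contain exactly one bundle of each stored tuple, so the terms $v_i(Z^t_1)$ cancel and
$$\frac{v_i(Y_k)-v_i(Y_j)}{\theta_i}=\langle a,u_i\rangle$$
for a known vector $a$ with entries in $\{0,\pm\varepsilon,\pm1\}$. The corresponding guessed difference is $\langle a,w_i\rangle\le1/4$. Hence $\langle a,u_i-w_i\rangle\ge1/4$. By Lemma 3.1, the test succeeds within $O(D\log(2D))=O(\log^2m)$ attempts.

Upon success, (4) gives the required property for the agents in case (b). An agent in case (a) values all the $B_j$ equally. $\square$

Combining the three phases gives our main theorem.

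**Theorem 3.6.** *Fix $n$ and $q$. For additive valuations of arbitrary sign, a deterministic algorithm uses $O(\log^3m\log\log m)$ comparisons to find a set $P$ with $|P|\le p(n,q)$ and a strictly consensus EF1 partition of $M\setminus P$ into $q$ bundles.*

*Proof.* Run Phase 1, sort the core by magnitude for each agent to find the sets $H_i$, and apply Lemmas 3.4 and 3.5. The items outside $B_1,\dots,B_q$ are at most $nh$ items of $\bigcup_iH_i$ and at most $q\varepsilon^{-n}$ items of $C'$. They form $P$. The query complexity is dominated by Phase 1. $\square$

*Remark.* Both $p(n,q)$ and the constant in the query bound are $(nq)^{O(n)}$.

## 4 Query Complexity of Envy-Based Guarantees

In this section, we allocate the leftover set $P$. Since $|P|=O(1)$, we can learn every agent's ranking of all subsets of $P$ with $O(1)$ queries.

### 4.1 EF1 for Mixed Goods and Chores

The union of two EF1 allocations is in general only EF2. The freedom to assign consensus bundles in any order avoids this loss.

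**Lemma 4.1.** *Let $(Y_1,\dots,Y_n)$ be an EF1 partial allocation with an acyclic envy graph, and let $B_1,\dots,B_n$ be consensus EF1 bundles of unallocated items. With $O(1)$ comparisons, we can give each agent a different one of these bundles while preserving EF1.*

*Proof.* Order the agents so that each precedes everyone she envies. In this order, each agent takes her favorite remaining bundle. Relabel the bundles so that agent $i$ takes $B_i$.

If $i$ envied $j$, then $v_i(B_i)\ge v_i(B_j)$, and the removal that worked for $Y_i$ and $Y_j$ still works. Otherwise $v_i(Y_i)\ge v_i(Y_j)$, and the removal that works for $B_i$ and $B_j$ suffices. $\square$

We insert this step between the two phases of the algorithm of Bhaskar et al. [8].

**Theorem 4.2.** *For a fixed number of agents with additive valuations of arbitrary sign, a complete EF1 allocation can be computed with $O(\log^3m\log\log m)$ comparisons.*

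*Proof.* Apply Theorem 3.6 with $q=n$. Let $P^+$ contain the items of $P$ that some agent values positively, and let $P^-=P\setminus P^+$.

*Step 1: Allocate $P^+$.* Starting from empty bundles, we maintain the following invariant: for all $i,j$, there is a set $S\subseteq Y_j$ with $|S|\le1$ and $v_i(Y_i)\ge v_i(Y_j\setminus S)$. Rotating bundles along an envy cycle preserves the invariant, since the bundles do not change and no agent's value decreases. Each rotation increases the total value, so we can make the envy graph acyclic.

For the next item $e$, consider the agents who value it positively. One of them, say $j$, is envied by none of the others. Give $e$ to $j$, which increases her value. The other agents who value $e$ positively can use $S=\{e\}$ for her bundle. Everyone else can keep the same set $S$. After the last item, we make the envy graph acyclic again.

*Step 2: Allocate $M\setminus P$.* Apply Lemma 4.1.

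*Step 3: Allocate $P^-$.* For each item $e$, let every agent point to the owner of one of her favorite bundles. These pointers contain a cycle, possibly a self-loop. After rotating along it, the agents on the cycle envy nobody. The other agents keep their bundles and remain EF1.

Give $e$ to an agent on the cycle. She is EF1 by removing $e$. Nobody values $e$ positively, so all other agents remain EF1.

The three steps use $O(1)$ queries in total. $\square$

### 4.2 Balanced Allocations and Groups

Strictness in Theorem 3.6 allows us to impose exact cardinality conditions.

**Theorem 4.3.** *Consider a fixed number of agents with additive goods, which are publicly partitioned into a fixed number of categories. With $O(\log^3m\log\log m)$ comparisons, we can compute a complete EF1 allocation in which, for each category, the numbers of goods in any two bundles differ by at most one.*

*Proof.* Add one auxiliary valuation per category, which counts the goods of that category. Queries to these valuations are free. Apply Theorem 3.6 to all valuations, with $n$ bundles. Removing one item cannot strictly reverse a strict inequality between two counts. Hence the resulting bundles contain equally many goods of each category.

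Allocate $P$ by the method of Biswas and Barman [9]. For each category in turn, run round-robin in an order in which each agent precedes everyone she envies, and then eliminate envy cycles. Within a category, an agent does not envy later pickers and is EF1 toward earlier ones, so EF1 is preserved as in Lemma 4.1. For goods, eliminating cycles also preserves EF1, and it only permutes the category counts. Lemma 4.1 completes the allocation. $\square$

Now suppose that the agents are divided into $q$ fixed groups. A partition $(X_1,\dots,X_q)$ of $M$ is an *EF$c$ group allocation* if every member of each group $j$ is EF$c$ from $X_j$ toward every other bundle.

**Theorem 4.4.** *Fix the agents and groups. Let $\mathcal V$ be a class of additive instances that is closed under deleting items. Suppose that every instance in $\mathcal V$ with at most $p(n,q)$ items has an EF$c$ group allocation. Then every instance in $\mathcal V$ has an EF$(c+1)$ group allocation, and one can be computed with $O(\log^3m\log\log m)$ comparisons.*

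*Proof.* Apply Theorem 3.6. The restriction to $P$ has an EF$c$ group allocation $(Y_1,\dots,Y_q)$. We can find one by enumeration, because EF$c$ depends only on bundle rankings. Set $X_j=Y_j\cup B_j$. For an agent in group $j$ and any $k\neq j$, add her EF$c$ inequality for $Y_j,Y_k$ to her EF1 inequality for $B_j,B_k$. $\square$

In particular, the group guarantees of [18, 24] for additive goods can be implemented by comparisons with one additional item.

## 5 Query Complexity of Maximin Share

In this section, all items are chores. We fix $n$ and $\alpha>1$ such that every $n$-agent additive instance has an $\alpha$-MMS allocation. We use the following compression result.

**Lemma 5.1** ([19, Section 4]). *For an integer $k\ge n$, $O(nk^3\log m)$ comparisons suffice to partition $M$ into $O(nk)$ sets, each of which is a singleton or costs at most $(n/k)\cdot\mathsf{MMS}(c_i,M)$ for every agent $i$.*

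Whether an allocation is $\alpha$-MMS is not determined by bundle rankings. Nevertheless, some allocation is $\alpha$-MMS for all costs consistent with the rankings. The argument resembles the construction of self-maximizing shares by Babaioff and Feige [5].

**Lemma 5.2.** *Given every agent's ranking of all subsets of a set $P$ of chores, we can compute an $\alpha$-MMS allocation of $P$ without further queries.*

*Proof.* Let $\mathcal C_i$ be the set of nonnegative additive cost functions on $P$ that induce the ranking of agent $i$. Call a bundle $S$ *safe* for $i$ if $c(S)\le\alpha\cdot\mathsf{MMS}(c,P)$ for every $c\in\mathcal C_i$. Safety depends only on the ranking, so it suffices to show that an allocation into safe bundles exists.

If every bundle is safe for $i$, choose any $c'_i\in\mathcal C_i$. Otherwise, let $U_i$ be a cheapest unsafe bundle, and choose $c'_i\in\mathcal C_i$ with $c'_i(U_i)>\alpha\cdot\mathsf{MMS}(c'_i,P)$. Every bundle $S$ with $c'_i(S)\le\alpha\cdot\mathsf{MMS}(c'_i,P)$ is then strictly cheaper than $U_i$, and hence safe.

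By assumption, the instance $(c'_1,\dots,c'_n)$ has an $\alpha$-MMS allocation. Its bundles are safe for their owners. $\square$

**Theorem 5.3.** *Fix $n$ and $\alpha>1$ such that every $n$-agent instance with additive chores has an $\alpha$-MMS allocation. Then an $\alpha$-MMS allocation can be computed with $O_{n,\alpha}(\log m)$ comparisons. By [16], this applies to $\alpha=13/11$ for every fixed $n$.*

*Proof.* Apply Lemma 5.1 with $k=\max\{n,\lceil n/(\alpha-1)\rceil\}$, and let $P$ be the union of the singletons. Learn all rankings on $P$, and allocate $P$ by Lemma 5.2. Each agent $i$ has cost at most $\alpha\cdot\mathsf{MMS}(c_i,P)\le\alpha\cdot\mathsf{MMS}(c_i,M)$.

Insert the remaining sets one at a time, as in Step 3 of Theorem 4.2. A rotation increases nobody's cost. The recipient of a set holds her cheapest bundle, which costs at most $c_i(M)/n\le\mathsf{MMS}(c_i,M)$. After the insertion, her cost is at most
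$$(1+n/k)\cdot\mathsf{MMS}(c_i,M)\le\alpha\cdot\mathsf{MMS}(c_i,M).$$
Only the compression uses a number of queries that depends on $m$. $\square$

## 6 Conclusion and Open Problems

For a fixed number of additive agents, polylogarithmically many comparisons divide all but a constant number of items into bundles that everyone regards as interchangeable up to one item. This gives EF1 for mixed goods and chores, balanced EF1 for goods, and group guarantees within one item of the best possible. For chores, comparisons also attain every always-feasible MMS ratio above one.

Three questions remain about the envy-based results. First, our upper bound is $O(\log^3m\log\log m)$, whereas the known lower bound is $\Omega(\log m)$. Second, our witness construction is exponential in $n$, and we do not know whether EF1 for mixed items can be computed with a number of queries polynomial in $n$ and $\log m$. Third, we do not know whether the additional item in Theorem 4.4 can be avoided.

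Finally, exact MMS allocations of chores need not exist [4], and Theorem 5.3 concerns the worst-case ratio. The instance-by-instance MMS distortion defined in [19] remains undetermined.
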